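\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Refinement}{Refinement}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Allegation Escrows, Deterrence, and the Limits of Witness Testimony}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We solve for the optimal procedure for adjudicating unverifiable accusations in the environment of Pei and Strulovici (2020), in which a potential offender faces two or more witnesses who fear retaliation. A designer commits to what may be said, whose name is disclosed, and how verdicts are reached. She minimizes the expected number of offenses subject to a standard of proof. In the baseline model, witnesses who favor acquittal stay silent, a share $h$ of victims want a conviction, and a share $\eps<h/2$ of non-victims want one and are immune to retaliation. (i) As the punishment becomes large, the optimum converges to the root of an explicit equation. It is approached in an equilibrium of an escrow with three messages, and it is at most $2\eps/h$ even if no innocent defendant may ever be convicted. Under further conditions, a richer escrow approaches it in every equilibrium. (ii) When $\eps>0$, the standard of proof is below certainty, and witnesses become numerous, we compute the optimum for every positive exponential growth rate of the punishment. If the punishment grows subexponentially and the expected number of offenses stays bounded, then under any procedure the probability of offense is asymptotically at least the standard of proof.

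\medskip
\noindent\textbf{Keywords:} soft evidence, deterrence, wrongful conviction, escrow, mechanism design.\\
\noindent\textbf{JEL Codes:} D82, D83, K42.

\section{Introduction}

Courts and employers usually put one question to a potential victim: does she accuse the defendant? The debate over multiple accusations concerns what to do with the answers. The \textit{Aggregate Probabilities Principle} (APP) of Harel and Porat (2009) convicts when the probability that some offense occurred reaches a standard of proof $\pi^*$. The \textit{Distinct Probabilities Principle} (DPP) requires one specific offense to reach that standard.

Pei and Strulovici (2020) show that this choice matters once offenders and witnesses respond to it. Under APP and severe punishments, an offender limits himself to one victim. The victim expects to stand alone, accusations lose their credibility, and the probability of offense approaches $\pi^*$. Adding witnesses makes matters worse, and under both principles the protection of the innocent is paid for with more crime.

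How much of this is due to the softness of the evidence, and how much to the way it is collected? Consider a manager with two subordinates. Half of all victims want him dismissed. One non-victim in two hundred wants the same and has nothing to fear from him. Suppose that $95\%$ of dismissed managers must be guilty. If witnesses simultaneously accuse or stay silent, every monotone conviction rule leaves at least $0.159$ offenses per manager, whatever the punishment and the confidentiality policy. We show that with large punishments the best procedure leaves about $0.018$. At $0.02$, it is possible never to dismiss an innocent manager.

This paper optimizes over all finite procedures that begin after the principal, as the potential offender is called, has acted. A procedure may hear witnesses in any order, tell them anything, disclose their names selectively, and take pleas. The designer commits to it and knows the distribution of preferences. The baseline model assumes that witnesses who prefer acquittal stay silent.

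Only two features of preferences turn out to matter. One is the share $h$ of victims who want a conviction. The other is the share $\eps$ of non-victims who are \textit{zealots}: they want a conviction and are immune to retaliation. We assume that $\eps<h/2$. Theorem~\ref{T1} shows that with $n\geq2$ witnesses, no procedure brings the expected number of offenses below the solution $N$ of
\[
\frac{(1-\pi^*)N}{\pi^*-N}+\frac{(n-1)N}{n-N}=\frac{\eps}{h-\eps},
\]
and that this bound is approached as the punishment becomes large.

The logic of the bound is as follows. Deterrence requires that a victim be able to raise the probability of conviction, and a zealot can do whatever a victim does. So a procedure must concede some convictions to zealots. It can supply them by convicting the innocent, which gives the first term. It can also let zealots take part in convicting those who have harmed \textit{someone else}, which gives the second term. Simultaneous yes-or-no accusations under a monotone rule have access only to the first term (Proposition~\ref{P1}).

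The optimal procedure is an escrow in which a witness may stay silent, \textit{complain} of an offense, or \textit{support} a prosecution without claiming to be a victim. Complainants are named only if there are at least two of them. In equilibrium, the principal commits at most one offense. A victim therefore knows that her complaint will stay confidential, whereas a false complainant risks being matched with a true one. Zealots ignore this risk, but supporting serves their purpose as well as lying does. The negative correlation that destroys credibility in Pei and Strulovici (2020) is thus what sustains it here. The resulting verdicts comply with both APP and DPP.

Theorem~\ref{T1} selects an equilibrium. Theorem~\ref{T2} shows that selection is unnecessary when $\pi^*<1$, under conditions on preferences that hold in the Gaussian model of Pei and Strulovici with few behavioral agents. Adding confidential tips and a plea then makes every equilibrium nearly optimal for large punishments.

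The escrow needs a punishment that grows exponentially with the number of witnesses. Theorem~\ref{T3} shows that this is unavoidable when $\eps>0$ and $\pi^*<1$, and gives the limiting optimum for each positive growth rate. With subexponential punishments and a bounded expected number of offenses, the probability of offense is asymptotically at least $\pi^*$. In this regime, the failure of deterrence that Pei and Strulovici find for APP is shared by every procedure. Section~\ref{S5} shows that if witnesses who prefer acquittal need not stay silent, the formulas of Theorems~\ref{T1} and~\ref{T3} hold with $h$ replaced by $1$.

\paragraph{Related Literature:} First, the environment and the idea of strategic restraint by offenders come from Pei and Strulovici (2020). The design criterion comes from a revision of that paper (Pei and Strulovici 2021; see also 2024). They minimize expected crime subject to a bound on the fraction of wrongful convictions, over rules that map testimonies into verdicts, and find that APP or DPP is optimal when punishments are large. We let the designer also choose the messages, their timing, and their confidentiality. Siegel and Strulovici (2023) take a mechanism design approach centered on the defendant's information.

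Second, the paper relates to work on the protection of accusers. Ayres and Unkovic (2012) propose escrows that release allegations once they are matched. Cheng and Hsiaw (2022) and Cashman (2026) study conditional release as a coordination device, Lee and Suen (2020) study the timing of allegations, and Chassang and Padr\'o i Miquel (2019) show that garbling reports protects whistleblowers. Our escrow borrows the matching rule for another purpose, which is to deter false complaints. No match occurs in equilibrium.

Third, several of our tools have precedents. Screening by correlated beliefs goes back to Cr\'emer and McLean (1988), and Rahman (2012) uses occasional misbehavior to discipline a monitor. Casella (2005) and Jackson and Sonnenschein (2007) use forgone influence in place of transfers, and Kattwinkel, Niemeyer, Preusser and Winter (2026) elicit information from fully biased parties. In our model the distribution of information is chosen by the person being judged. The low-weight questions behind Theorem~\ref{T2} are in the spirit of Abreu and Matsushima (1992). Theorem~\ref{T3} rests on the principle that few players can be pivotal (Fudenberg, Levine and Pesendorfer 1998, Al-Najjar and Smorodinsky 2000), in an entropy form close to that of Impagliazzo, Moore and Russell (2014).

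\section{Model}\label{S2}

\paragraph{Overview:} A designer announces a procedure. A principal then chooses which offenses to commit. Each of $n\geq2$ agents observes one potential offense, and the procedure is played.

\subsection{Baseline Model}

The principal chooses $\theta\in\{0,1\}^n$. Agent $i$ is a \textit{victim} if $\theta_i=1$. We write $|\theta|=\sum_i\theta_i$, and $e_i$ for the profile in which $i$ is the only victim. The procedure determines whether the principal is convicted, $s\in\{0,1\}$, and whether each agent is \textit{named}, $d_i\in\{0,1\}$.

\paragraph{Payoffs:} The principal gets $|\theta|-Ls$, where $L>0$. Agent $i$ gets
\[
v_is-c_id_i(1-s).
\]
Here $v_i\neq0$ is her value for a conviction, and $c_i\geq0$ is the retaliation that she suffers if she is named and the principal is acquitted.

\paragraph{Type Distributions:} Agent $i$ privately observes $(\theta_i,v_i,c_i)$. Given $\theta$, the pairs $(v_i,c_i)$ are independent, with distributions $F_{\theta_i}$. An agent is \textit{hostile} if $v_i>0$, and is a \textit{zealot} if in addition $c_i=0$. Let
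\[
h\equiv F_1(v>0),\qquad \eps\equiv F_0(v>0,\ c=0),\qquad \kappa\equiv\frac{\eps}{h-\eps}.
\]
We assume throughout that $h>2\eps$, so that $\kappa\in[0,1)$. The distributions are otherwise arbitrary.

\paragraph{Procedures:} A procedure consists of a finite message set for the principal and for each agent, and a map from message profiles to lotteries over $(s,d_1,\dots,d_n)$. Evidence is soft: the available messages do not depend on types.

\paragraph{Solution Concept:} An equilibrium consists of a distribution $\mu$ over $\theta$, message strategies, and beliefs about $\theta$ for each agent and each value of $\theta_i$. Beliefs follow Bayes rule where possible. Offenses are chosen optimally, the principal's message is optimal after every $\theta$, and every type of every agent best responds. Our lower bounds use only the conditions of Bayes Nash equilibrium.

\begin{Refinement}[Voluntary Testimony]\label{R1}
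Each agent has a message, called silence, after which she is never named. She sends it whenever $v_i<0$.
\end{Refinement}

This is the counterpart of the monotonicity refinement of Pei and Strulovici (2020). If speaking never lowers the probability of conviction, silence is weakly dominant for an agent who prefers acquittal.

\paragraph{The Design Problem:} Fix $\pi^*\in(0,1]$. An equilibrium \textit{meets the standard of proof} if
\begin{equation}\label{SP}
\Pr(\theta=0,\ s=1)\leq(1-\pi^*)\Pr(s=1).
\end{equation}
A Bayesian judge who uses APP convicts if her posterior on $\theta\neq0$ exceeds $\pi^*$, acquits if it is below $\pi^*$, and may do either at equality. Under DPP she applies this rule to the largest of her posteriors on the events $\theta_i=1$. In both cases (\ref{SP}) holds, whatever she observes.

An equilibrium is \textit{admissible} if it satisfies Refinement~\ref{R1} and (\ref{SP}). For a given equilibrium, let
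\[
N\equiv\E|\theta|,\qquad \pi\equiv\Pr(\theta\neq0)\leq N.
\]
Let $V(n,L)$ be the infimum of $N$ over all procedures and their admissible equilibria. For $N\in[0,\pi^*)$, define
\[
w(N)\equiv\frac{(1-\pi^*)N}{\pi^*-N},\qquad \lambda(N)\equiv\frac{(n-1)N}{n-N}.
\]

\begin{Lemma}\label{L21}
Consider an equilibrium with $\pi<\pi^*$, and let $z\equiv L\Pr(s=1\mid\theta=0)$. Then $L\Pr(s=1\mid\theta)=z+|\theta|$ on the support of $\mu$, and (\ref{SP}) is equivalent to
\begin{equation}\label{SPz}
z(\pi^*-\pi)\leq(1-\pi^*)N.
\end{equation}
If $N<\pi^*$, then (\ref{SP}) implies $z\leq w(N)$, and is equivalent to it when $\pi=N$.
\end{Lemma}

\begin{proof}
Since $\mu(0)>0$, the principal's equilibrium payoff is $-z$. This gives the first claim. Inequality (\ref{SP}) then reads $(1-\pi)z\leq(1-\pi^*)(z+N)$, which is (\ref{SPz}). The last claim follows from $\pi\leq N$.
\end{proof}

\subsection{Discussion of the Assumptions}

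\paragraph{Scope of Procedures:} A message may be a complete plan for a finite extensive game with chance moves. The definition therefore covers sequential testimony, mediators, and plea bargaining over the probability of conviction. A judge's strategy can be absorbed into the outcome map. The definition excludes monetary transfers, collusion among agents, and any communication with the principal before he acts.

\paragraph{The Gaussian Model:} The baseline preferences of Pei and Strulovici (2020) correspond to the following case. With probability $\delta$, agent $i$ has $c_i=c>0$ and $v_i=b\theta_i-\omega_i$, where $b>0$ and $\omega_i$ has a normal cdf $\Phi$. With probability $(1-\delta)\alpha$ she always accuses, and otherwise she never does. We represent these behavioral types by $(v_i,c_i)=(1,0)$ and $(-1,0)$, for whom such behavior is optimal under any monotone rule. This prevents the designer from neutralizing them by relabeling messages. Thus $\eps=(1-\delta)\alpha$ and $h=\delta\Phi(b)+\eps$.

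\section{Main Results}\label{S3}

\subsection{Benchmark: Yes-or-No Accusations}

Suppose that the principal sends no message, that agents simultaneously accuse or stay silent, and that the probability of conviction is nondecreasing in the set of accusers. The rule for naming accusers is arbitrary.

\begin{Proposition}\label{P1}
Let $\eps>0$. In every admissible equilibrium of such a procedure in which zealots accuse,
\[
N\geq\frac{\pi^*\eps}{(1-\pi^*)h+\pi^*\eps}.
\]
\end{Proposition}

\begin{proof}
We may assume that $N<\pi^*$. When $\theta_{-i}=0$ and agent $i$ accuses with probability $\Psi$, the conviction probability is $S+\Psi D$ for some $S,D\geq0$. We have $\Psi\leq h$ for a victim and $\Psi\geq\eps$ for a non-victim. Since the principal weakly prefers $0$ to $e_i$, we get $L(h-\eps)D\geq1$, and so $z\geq L\eps D\geq\kappa$. Lemma~\ref{L21} gives $w(N)\geq\kappa$, which rearranges to the claim.
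\end{proof}

This bound does not improve with the number of witnesses, and it tends to $1$ as $\pi^*\to1$, however rare zealots are.

\subsection{The Optimal Procedure}

The function $w+\lambda$ is continuous and strictly increasing on $[0,\pi^*)$, and its range contains $[0,1)$. Let $N^*$ be the unique solution of
\begin{equation}\label{main}
w(N)+\lambda(N)=\kappa.
\end{equation}

\begin{Theorem}\label{T1}
Let $n\geq2$, $\pi^*\in(0,1]$ and $h>2\eps\geq0$.
\begin{enumerate}
\item \textbf{Limit to Deterrence:} $V(n,L)\geq N^*$ for every $L$.
\item \textbf{Optimality of Escrows:} $\lim_{L\to\infty}V(n,L)=N^*$. The limit is approached by procedures in which only the agents speak, simultaneously and with at most three messages. In the corresponding equilibria the principal commits at most one offense, no complaint is false, and no victim is named.
\item \textbf{Irrelevance of the Aggregation Principle:} These outcomes also arise in equilibrium if the procedure only brings charges, and the verdict is left to a Bayesian judge who sees only the charge and uses either APP or DPP.
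\end{enumerate}
\end{Theorem}

Setting $\pi^*=1$ rules out wrongful convictions and gives
\[
N^*=\frac{n\eps}{(n-1)h-(n-2)\eps}\leq\frac{2\eps}{h}.
\]
So with large punishments, a second potential victim removes most of the conflict between deterrence and the protection of the innocent when zealots are rare. If $\eps=0$, offenses can be made arbitrarily rare without any wrongful conviction. This holds even if $F_0=F_1$, so that victims have no stronger motive to accuse than anyone else. If $\eps>0$, then $N^*$ is positive and strictly decreasing in $n$.

We prove statement 1 in two steps and then describe the escrow.

\paragraph{Step 1: What Zealots Can Obtain} Fix an admissible equilibrium with $\pi<\pi^*$. Let $X_i(m)$ be the probability of conviction conditional on $\theta_i=0$ if agent $i$ sends $m$. Given $\theta_i$, her preferences are independent of the other players' messages, so all her non-victim types evaluate $m$ with the same $X_i(m)$. Let
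\[
U_i\equiv\max_mX_i(m),\qquad W_i\equiv\Pr(s=1\mid\theta_i=0).
\]

\begin{Lemma}\label{L31}
For every $i$, we have $L(U_i-W_i)\geq\dfrac{1-\eps}{h-\eps}$ and $LW_i\geq\kappa$.
\end{Lemma}

\begin{proof}
Let $S_i$ be the value of $X_i$ at silence. A non-victim obtains $U_i$ if she is a zealot, and $S_i$ if she prefers acquittal. Every other non-victim obtains at least $S_i$, because she is hostile and silence is free. Hence
\begin{equation}\label{mimic}
W_i\geq\eps U_i+(1-\eps)S_i.
\end{equation}
Suppose that the principal adds offense $i$ whenever his strategy prescribes $\theta_i=0$, keeping his other offenses and his message unchanged. This affects only agent $i$'s message. She remains silent with probability at least $1-h$, so the conviction probability on this event becomes at most $hU_i+(1-h)S_i$. The deviation is unprofitable. Using (\ref{mimic}) to bound $S_i$, we get
\[
\frac1L\leq hU_i+(1-h)S_i-W_i\leq\frac{h-\eps}{1-\eps}\,(U_i-W_i).
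\]
This is the first claim. The second follows because (\ref{mimic}) implies $(1-\eps)W_i\geq\eps(U_i-W_i)$.
\end{proof}

\paragraph{Step 2: Who Is Convicted} Suppose that $N<\pi^*$, as otherwise there is nothing to prove. Lemmas~\ref{L21} and~\ref{L31} give
\[
z+\E\big[\,|\theta|\ \big|\ \theta_i=0\,\big]\geq\kappa.
\]
Multiplying by $\Pr(\theta_i=0)$ and summing over $i$ yields
\[
(n-N)(\kappa-z)\leq\E\big[\,|\theta|\,(n-|\theta|)\,\big]\leq(n-1)N.
\]
Thus $\kappa\leq z+\lambda(N)\leq w(N)+\lambda(N)$, which proves that $N\geq N^*$.

\paragraph{Step 3: The Escrow} These inequalities suggest how to design the procedure. Offenders should have one victim, all hostile victims should speak, non-victims other than zealots should not, and silence should block a conviction.

Fix a large number $p$, which will be the risk of retaliation that a non-victim must bear per unit of conviction probability. The share of non-victims who accept this price is
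\begin{equation}\label{f}
f=f(p)\equiv F_0(v>0,\ v\geq pc).
\end{equation}
It decreases to $\eps$ as $p\to\infty$. Suppose for now that $f>0$, and let each agent stay silent, complain, or support.
\begin{itemize}
\item If anyone is silent, the principal is acquitted. If $k$ agents complain and all others support, he is convicted with probability $\dfrac{z+k}{L\,h^kf^{\,n-k}}$.
\item Complainants are named if and only if $k\geq2$. Each supporter is named with a small probability, which is set so that the price of supporting is $p$.
\end{itemize}

Suppose that hostile victims complain and that a share $f$ of non-victims support. The principal's expected punishment is then $z+|\theta|$. He is therefore willing to commit one offense with probability $N$, against a uniformly drawn agent, and none otherwise. A non-victim believes that another agent is a victim with probability $\lambda=\lambda(N)$. She obtains a conviction with probability
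\[
\frac{z+\lambda}{Lf}\ \text{ by supporting,}\qquad\qquad\frac{z+\lambda+1}{Lh}\ \text{ by complaining.}
\]
These are equal when $z+\lambda=f/(h-f)$. With $z=w(N)$, this condition becomes (\ref{main}) as $p\to\infty$. A false complainant is named with probability $\lambda h$, which does not shrink as $L$ grows, while a true complainant is never named. Appendix A verifies all incentives and completes the proof.

\paragraph{Remark:} When $z>0$, the escrow sometimes convicts although nobody has complained. This is how it spends the wrongful convictions that (\ref{SP}) allows. When $z=0$, every conviction rests on a true complaint.

\subsection{Deterrence in Every Equilibrium}

The escrow may have other equilibria. For example, a victim who expects false complaints from others has reason to fear being named. The next result removes the need to select an equilibrium.

\begin{Theorem}\label{T2}
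Suppose that $\pi^*<1$, that zealots have the same probability $\eps>0$ under $F_0$ and $F_1$, that $h\geq4\eps$, and that $F_0(v>0)<h$. For every $\xi>0$ there is $\overline L$ such that, for every $L>\overline L$, some procedure has the following properties.
\begin{enumerate}
\item \textbf{Existence:} It has an equilibrium.
\item \textbf{Near-Optimality of All Equilibria:} Each of its equilibria is admissible and has $N<N^*+\xi$.
\end{enumerate}
\end{Theorem}

The conditions on preferences hold in the Gaussian model when $\delta<1$ is close to $1$. The proof is in Appendix B, and it adds two features to the escrow. Agents may leave a confidential tip, which has a small effect on the verdict. The principal enters a plea for each offense, and the plea is scored against whether the corresponding agent spoke at all. Since victims are more often hostile than non-victims, he pleads truthfully.

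A complainant is now named only if the principal denies the offense, so her safety no longer depends on other witnesses. Zealots then pin down the frequency of offenses. If offenses are too frequent, zealots prefer to support, and offending becomes unprofitable. If offenses are too rare, zealots prefer to lie, and offending becomes profitable.

\section{Many Agents and Limited Punishments}\label{S4}

The escrow convicts only when every agent speaks, which calls for a very large $L$ when $n$ is large. We now let $n$ and $L$ grow together. Let
\[
\KL(a\|\eps)\equiv a\log\frac a\eps+(1-a)\log\frac{1-a}{1-\eps},\qquad a(\rho)\equiv\max\{a\in[\eps,1]:\KL(a\|\eps)\leq\rho\}.
\]
The function $a(\cdot)$ is continuous. It rises from $\eps$ at $\rho=0$ to $1$ at $\rho=\log(1/\eps)$.

\begin{Theorem}\label{T3}
Fix $F_0$ and $F_1$ with $h>2\eps>0$, and fix $\pi^*<1$. Suppose that $n\to\infty$ and $\frac1n\log L_n\to\rho\in[0,\infty]$.
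\begin{enumerate}
\item \textbf{Exponential Punishments:} If $\rho>0$, then $V(n,L_n)$ converges to the unique $N\in(0,\pi^*)$ such that
\begin{equation}\label{rate}
w(N)+N=\kappa\,\frac{1-\eps}{a(\rho)-\eps}.
\end{equation}
\item \textbf{Subexponential Punishments:} If $\rho=0$, then $\liminf\pi\geq\pi^*$ along every sequence of procedures and admissible equilibria for which $N$ is bounded. In particular, $\liminf V(n,L_n)\geq\pi^*$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix C. By Lemma~\ref{L31}, each agent's being a zealot raises the probability of conviction by an amount of order $1/L$. When $N$ is bounded and $\pi$ is bounded away from $\pi^*$ from below, the overall probability of conviction is also of order $1/L$. So a convicted principal must face, on average, a share $a>\eps$ of zealots. An event with this property has probability at most $\exp(-n\KL(a\|\eps))$, and the punishment has to make up for its rarity. The bound is approached by an escrow that replaces unanimity with a quorum of about $a(\rho)n$ agents.

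\section{Extensions \& Robustness}\label{S5}

\paragraph{Testimony from Agents Who Prefer Acquittal:} Refinement~\ref{R1} prevents the designer from using victims who do not want a conviction. Dropping it changes a single parameter.

\begin{Proposition}\label{P2}
Suppose that admissibility requires only (\ref{SP}). Then the lower bound and the limit in Theorem~\ref{T1}, and both statements of Theorem~\ref{T3}, hold with $\kappa=\eps/(1-\eps)$.
\end{Proposition}

The proof is in Appendix D. The optimum over all procedures and all equilibria that meet the standard of proof thus depends on agents' preferences, in these limits, only through $\eps$.

\paragraph{Virtuous Principals:} Suppose that the principal has the payoff above with probability $\pi^o>N^*$. Otherwise he never offends and minimizes his probability of conviction. Theorem~\ref{T1} is unchanged. Indeed, if $N<N^*$, the opportunistic type chooses $\theta=0$ with positive probability. Every choice made by either type is then optimal for him, which is all that Steps 1 and 2 use. The escrow equilibria remain feasible because $N^*<\pi^o$.

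\section{Concluding Remarks}

\paragraph{Rules of Proof and Rules of Procedure:} With severe punishments and an optimally designed reporting stage, the choice between APP and DPP does not affect the attainable level of deterrence. The gain comes from deciding whose name is disclosed and from giving a hostile non-victim something truthful to say. Her support is not an allegation. It counts toward conviction so that she has no reason to invent one.

\paragraph{Limitations:} The escrow must commit to withholding most of the complaints that it knows to be true. Its probabilities are tuned to $F_0$, $F_1$ and $L$, and it can require very large punishments. It is best read as a benchmark for what testimony can achieve. We have not determined $V(n,L)$ for fixed $n$ and $L$, and the constructions behind Theorem~\ref{T3} and Proposition~\ref{P2} select an equilibrium.

\appendix

\section{Proof of Theorem 1}

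Statement 1 was proved in the text. We construct the escrow for a general quorum, since Appendix C needs it.

Fix $p>0$ with $f=f(p)\in(0,h)$, and a quorum $Q\in\{1,\dots,n\}$. Let $\gamma\equiv f/h$. Consider $n$ independent Bernoulli variables, the first two with means $x$ and $y$ and the rest with mean $f$. Let $T(x,y)$ be the probability that their sum is at least $Q$. The function $T$ is symmetric, and is affine and nondecreasing in each argument. Define
\[
\chi_0\equiv\frac{T(1,f)-T(0,f)}{T(f,f)},\qquad\chi_1\equiv\frac{T(1,\gamma)-T(0,\gamma)}{T(\gamma,f)}.
\]

\begin{Lemma}\label{LA}
Suppose that $z\geq0$, $N\in(0,\pi^*)$ and $\lambda=\lambda(N)$ satisfy
\begin{equation}\label{cond}
z\chi_0+\lambda\chi_1=\frac1{h-f}\qquad\text{and}\qquad\overline q\equiv\frac{z+n/h}{L\,T(f,f)}\leq\frac{\lambda h}{1+p}.
\end{equation}
Then there is a procedure with three messages per agent and an equilibrium satisfying Refinement~\ref{R1} in which $\mu(0)=1-N$, $\mu(e_i)=N/n$ for all $i$, and $L\Pr(s=1\mid\theta=0)=z$. In this equilibrium, no complaint is false and no victim is named.
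\end{Lemma}

\begin{proof}
\textit{The procedure.} Each agent stays silent, complains, or supports. Supporters are \textit{counted}, silent agents are not, and each complainant is counted independently with probability $\gamma$. The principal is acquitted if fewer than $Q$ agents are counted. Otherwise he is convicted with probability
\[
\frac1L\left(\frac z{T(f,f)}+\frac k{h\,T(\gamma,f)}\right),
\]
where $k$ is the number of complaints, counted or not. Since $\gamma\geq f$, this is at most $\overline q<1$. Complainants are named if and only if $k\geq2$. Each supporter is named independently with a probability $\tau$ specified below.

\textit{Strategies.} A victim complains if $v>0$. A non-victim supports if $v>0$ and $v\geq pc$. All other types are silent.

\textit{The principal.} For every $\theta$, agents are counted independently with probability $f$, because $h\gamma=f$. A victim complains with probability $h$. Given that she does, the quorum is met with probability $T(\gamma,f)$. Hence $L\Pr(s=1\mid\theta)=z+|\theta|$ for all $\theta$, and every $\theta$ is optimal.

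\textit{The effect of each message.} An agent believes that there is exactly one victim among the others with some probability $\ell$, and none otherwise. We have $\ell=0$ for a victim and $\ell=\lambda$ for a non-victim. If she is counted with probability $x$, then $L$ times the conviction probability equals
\[
z\,\frac{T(x,f)}{T(f,f)}+\ell\,\frac{T(x,\gamma)}{T(\gamma,f)},
\]
plus $1/h$ if she complains. Relative to silence, supporting therefore raises the conviction probability by $\Delta_\ell\equiv(z\chi_0+\ell\chi_1)/L$, and complaining raises it by $\gamma\Delta_\ell+1/(Lh)$. Both are nonnegative, so silence is optimal when $v<0$. Let $\Delta\equiv1/(L(h-f))$. Complaining is at least as effective as supporting if and only if $\Delta_\ell\leq\Delta$. By (\ref{cond}), $\Delta_0\leq\Delta_\lambda=\Delta$.

\textit{Hostile victims.} Complaining maximizes the conviction probability and carries no risk of being named, so it is optimal.

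\textit{Hostile non-victims.} Both messages raise the conviction probability by $\Delta$, to a common level $X\in[\Delta,\overline q]$. Set $\tau\equiv p\Delta/(1-X)$, which is at most $p\overline q/(1-\overline q)\leq1$. Relative to silence, supporting then yields $\Delta(v-pc)$. A false complainant is named with probability $\lambda h$. The probability that she is named and the principal is acquitted is thus at least $\lambda h-\overline q\geq p\overline q\geq p\Delta$. So complaining yields at most $\Delta(v-pc)$, and the prescribed strategy is optimal.
\end{proof}

\paragraph{Statement 2:} Suppose first that $f(p)>0$ for all $p$. Take $Q=n$. Then $\chi_0=\chi_1=1/f$, and the procedure is the one described in the text. Take $p$ large enough that $f<h/2$. Let $N$ solve $w(N)+\lambda(N)=f/(h-f)$, and let $z=w(N)$. Then (\ref{cond}) holds for all large $L$, and the equilibrium is admissible by Lemma~\ref{L21}. As $p\to\infty$, we have $f\to\eps$ and hence $N\to N^*$.

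Suppose next that $f(p)=0$ for some $p$, so that $\eps=N^*=0$. Offer only silence and complaints. Convict with probability $k/(Lh)$, and name complainants if and only if $k\geq2$. Take any $N\in(0,\pi^*)$, let $\mu$ be as in Lemma~\ref{LA}, and let exactly the hostile victims complain. The expected punishment is $|\theta|$, and victims run no risk. For large $L$ we have $\lambda h-n/(Lh)\geq p/(Lh)$, so a false complaint yields at most $(v-pc)/(Lh)$, which is negative almost surely. This is an equilibrium with no wrongful conviction, and $N$ is arbitrarily small.

\paragraph{Statement 3:} Whenever the procedure would convict, let it charge the principal with one offense. The offense is drawn uniformly among those complained of, or among all $n$ if there is no complaint. Given a charge of offense $i$, we have $\theta\in\{0,e_i\}$. By symmetry, the posterior on $e_i$ is $\Pr(\theta\neq0\mid s=1)\geq\pi^*$, so both principles allow conviction. The prior probability of guilt is $N<\pi^*$. The posterior in the absence of a charge is therefore below $\pi^*$, and both principles require acquittal. \qed

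\section{Proof of Theorem 2}

Let $K\equiv h/\eps=1+1/\kappa\geq4$, $h_0\equiv F_0(v>0)\in[\eps,h)$, and $\overline h\equiv(h_0+h)/2$. Since $w(N^*)>0$, we can choose $N'\in(N^*,\min\{N^*+\xi,\pi^*\})$ with $\lambda(N')\leq\kappa$. Let $z\equiv\kappa-\lambda(N')$. Then
\begin{equation}\label{zprime}
0\leq z<\kappa\qquad\text{and}\qquad z<w(N').
\end{equation}

\paragraph{The Procedure:} The principal enters a plea $\hat\theta\in\{0,1\}^n$. At the same time, each agent stays silent, tips, complains, or supports. Let $o_i$ indicate that $i$ is not silent, and let $o_i'$ indicate that she complains or supports. Let $M\equiv(z+k)/(h^k\eps^{n-k})$ if $k$ agents complain and all others support, and $M\equiv0$ if some agent tips or is silent. Let
\[
J\equiv\prod_io_i+\sum_i\Big(2o_i+o_i'+\hat\theta_i(\overline h-o_i)\Big)\geq0.
\]
The conviction probability is $(M+\eta J)/L$, where $\eta>0$ is small and does not depend on $L$. It is at most $1$ for large $L$. Supporters are always named, a complainant $i$ is named if and only if $\hat\theta_i=0$, and nobody else is named.

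\paragraph{Step 1: Tips and Pleas.} Whatever the others do, a tip gives a strictly higher conviction probability than silence, and a complaint or support gives a strictly higher one than a tip. Tips are costless. So in every equilibrium an agent is silent if and only if $v<0$, and Refinement~\ref{R1} holds. It follows that $\E[o_i\mid\theta_i]$ equals $h$ for a victim and $h_0$ for a non-victim. The unique optimal plea is therefore $\hat\theta=\theta$.

A victim who complains is thus never named, so hostile victims never tip. Neither do zealots. Supporting or complaining falsely costs $c(1-O(1/L))$ and gains at most $v\cdot O(1/L)$. The probability, given $\theta_i$, that an agent has $c>0$ and does either of these tends to $0$ as $L\to\infty$, uniformly over equilibria.

\paragraph{Step 2: Existence.} Impose truthful pleas and require $\mu(\theta)\geq\zeta>0$ for all $\theta$. Beliefs and payoffs are then continuous in the finite-dimensional vector that consists of $\mu$ and the distributions of agents' messages given $\theta_i$. The vectors generated by best responses form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a fixed point. Let $\zeta\to0$ along a subsequence on which the fixed points and the beliefs converge. In the limit all choices are best responses, and truthful pleas are optimal by the argument of Step 1.

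\paragraph{Step 3: Limits of Equilibria.} Fix $\eta$ and take any sequence of equilibria with $L\to\infty$. Pass to a subsequence on which $\mu$ and the message distributions converge. From now on, $\mu$ and $N$ refer to the limit. By Step 1, there are $x_i,y_i\in[0,1]$ such that in the limit:
\begin{itemize}
\item a non-victim $i$ complains with probability $\eps x_i$ and supports with probability $\eps(1-x_i)$;
\item a victim $i$ complains with probability $h-\eps y_i$ and supports with probability $\eps y_i$.
\end{itemize}
Let $t_i(\theta_i)$ be the probability of a complaint divided by $h$. Let $G_i(\theta_i)$ be $t_i(\theta_i)$ plus the probability of support divided by $\eps$. That is,
\[
t_i(0)=\frac{x_i}K,\quad G_i(0)=1-x_i\Big(1-\frac1K\Big),\qquad t_i(1)=1-\frac{y_i}K,\quad G_i(1)=1+y_i\Big(1-\frac1K\Big).
\]
The limiting expectation of $M$ given $\theta$ is
\[
\overline M(\theta)=z\prod_jG_j+\sum_it_i\prod_{j\neq i}G_j.
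\]
Each factor is a nonnegative, nondecreasing function of one coordinate, so $\overline M$ is supermodular. The limiting expectation $\overline J$ of $J$ is $h^{|\theta|}h_0^{n-|\theta|}$ plus an increasing affine function of $|\theta|$. It is strictly increasing and strictly convex in $|\theta|$, and does not depend on $x$ or $y$. The distribution $\mu$ is supported on the maximizers of
\[
u(\theta)\equiv|\theta|-\overline M(\theta)-\eta\overline J(\theta).
\]

Define the following functions of $\theta_{-i}$:
\[
\Pi_i\equiv\prod_{j\neq i}G_j,\qquad B_i\equiv\Pi_i\Big(z+\sum_{j\neq i}\frac{t_j}{G_j}\Big),\qquad A_i\equiv\frac{B_i}\kappa-\Pi_i.
\]
The expectation of $M$ is $B_i/\eps$ if $i$ supports and $(B_i+\Pi_i)/h$ if she complains. The difference is $A_i/h$, and $J$ is the same in both cases. Optimality for zealots passes to the limit whenever the conditioning event below has positive $\mu$-probability:
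\begin{equation}\label{zealot}
\begin{gathered}
x_i>0\ \Rightarrow\ \E[A_i\mid\theta_i=0]\leq0,\qquad x_i<1\ \Rightarrow\ \E[A_i\mid\theta_i=0]\geq0,\\
y_i>0\ \Rightarrow\ \E[A_i\mid\theta_i=1]\geq0.
\end{gathered}
\end{equation}
Since $\overline M=G_iB_i+t_i\Pi_i$, the marginal effect of offense $i$ is
\begin{equation}\label{marg}
D_i\equiv\overline M(1,\theta_{-i})-\overline M(0,\theta_{-i})=\Pi_i+\frac{x_i+y_i}KA_i.
\end{equation}

We use two facts:
\begin{align}
\theta_{-i}\neq0\ &\Rightarrow\ A_i>0,\label{factb}\\
\theta_{-i}=0\ &\Rightarrow\ D_i\leq\tfrac12(1+\Pi_i).\label{facta}
\end{align}
The first holds because $t_j(1)/G_j(1)\geq(K-1)/(2K-1)>\kappa$ when $K\geq4$. For the second, note that $B_i$ is affine in each $x_j$ when $\theta_{-i}=0$. At a vertex where $r$ of these variables equal $1$ and the rest equal $0$, we have $B_i=(z+r)K^{-r}\leq\kappa$, because $K^r\geq1+r/\kappa$. Hence $A_i\leq1-\Pi_i$. Now (\ref{facta}) follows from (\ref{marg}), $\Pi_i\leq1$, and $(x_i+y_i)/K\leq1/2$.

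\paragraph{Step 4: At Most One Offense.} Suppose that $\mu(\theta)>0$, where $|\theta|\geq2$ and $\theta_i=1$. If $\mu(0)>0$, then both $0$ and $\theta$ maximize $u$. But supermodularity of $\overline M$ and strict convexity of $\overline J$ give $u(\theta)+u(0)<u(e_i)+u(\theta-e_i)$, a contradiction.

If $\mu(0)=0$, then (\ref{zealot}) and (\ref{factb}) imply that
\begin{equation}\label{nolie}
x_j=0\quad\text{whenever }\mu(\theta_j=0)>0.
\end{equation}
So $G_j(\theta_j)\geq1$ for all $j$. By (\ref{marg}) and (\ref{factb}), $D_i\geq1$ at $\theta_{-i}$. Thus $u(\theta-e_i)>u(\theta)$, again a contradiction.

Let $\Pi_i^0$, $A_i^0$ and $D_i^0$ denote values at $\theta_{-i}=0$. If $\mu(e_i)>0$, then (\ref{zealot}) gives $y_iA_i^0\geq0$. Also $A_i^0\geq-\Pi_i^0$. Together with (\ref{marg}) and the optimality of $e_i$, this yields
\begin{equation}\label{used}
\mu(e_i)>0\quad\Rightarrow\quad\Big(1-\frac{x_i}K\Big)\Pi_i^0\leq D_i^0<1\quad\text{and}\quad D_i^0\leq D_j^0\ \text{ for all }j.
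\end{equation}

\paragraph{Step 5: The Principal Is Sometimes Innocent.} Suppose that $\mu(0)=0$, and take $i$ with $\mu(e_i)>0$. By (\ref{nolie}), $x_j=0$ for all $j\neq i$. Then $\Pi_i^0=1$, and (\ref{used}) implies $x_i>0$. For $j\neq i$ we have $\Pi_j^0=G_i(0)$, so (\ref{facta}) gives
\[
D_j^0\leq1-\frac{x_i}2\Big(1-\frac1K\Big)<1-\frac{x_i}K\leq D_i^0.
\]
This contradicts (\ref{used}). Hence $\mu(0)>0$.

\paragraph{Step 6: The Frequency of Offenses.} The constants in $O(\eta)$ below depend only on $n$, $z$, $h$, $h_0$ and $\eps$, and $\eta$ is taken small relative to them. Optimality of $\theta=0$ gives $D_j^0\geq1-O(\eta)$ for every $j$. By (\ref{facta}), $\Pi_j^0\geq1-O(\eta)$ for every $j$. Since $n\geq2$, it follows that $x_i=O(\eta)$ for every $i$. Hence $A_j^0=z/\kappa-1+O(\eta)<0$ for every $j$, and $y_i=0$ whenever $\mu(e_i)>0$. Therefore
\[
\E[A_j\mid\theta_j=0]=\frac{z+\ell_j-\kappa}\kappa+O(\eta),\qquad\text{where }\ \ell_j\equiv\frac{N-\mu(e_j)}{1-\mu(e_j)}.
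\]
The average of the $\ell_j$, with weights proportional to $1-\mu(e_j)$, is $\lambda(N)$. Since $x_j<1$ for every $j$, (\ref{zealot}) gives $\lambda(N)\geq\kappa-z-O(\eta)$. In particular $N>0$, and (\ref{used}) then implies that $x_l>0$ for some $l$. There are two cases.
\begin{itemize}
\item If $\mu(e_l)=0$, then (\ref{zealot}) gives $\lambda(N)\leq N=\ell_l\leq\kappa-z+O(\eta)$.
\item If $\mu(e_l)>0$, then $x_j>0$ for every $j$. Indeed, $x_j=0$ would give
\[
D_j^0\leq\Pi_j^0=G_l(0)\,\Pi_l^0<\Big(1-\frac{x_l}K\Big)\Pi_l^0\leq D_l^0,
\]
contrary to (\ref{used}). So $\ell_j\leq\kappa-z+O(\eta)$ for every $j$, and again $\lambda(N)\leq\kappa-z+O(\eta)$.
\end{itemize}
Thus $\lambda(N)=\lambda(N')+O(\eta)$, and $\pi=N=N'+O(\eta)$.

The limit of $L\Pr(s=1\mid\theta=0)$ is $z+O(\eta)$. By (\ref{zprime}), we can fix $\eta$ so small that every limit of equilibria has $N<\min\{N^*+\xi,\pi^*\}$ and satisfies (\ref{SPz}) strictly. If statement 2 failed for arbitrarily large $L$, the equilibria for which it fails would have a limit that violates one of these strict inequalities. \qed

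\section{Proof of Theorem 3}

\paragraph{Lower Bound:} Consider an admissible equilibrium with $\pi<\pi^*$. Let $Z_i$ indicate that agent $i$ is a zealot, and let
\[
Y\equiv\sum_i(1-\theta_i)(Z_i-\eps).
\]
Conditional on $i$ being a non-victim and a zealot, the conviction probability is $U_i$. Lemma~\ref{L31} gives
\[
\E[sY]=\sum_i\Pr(\theta_i=0)\,\eps\,(U_i-W_i)\geq\frac{(n-N)\kappa(1-\eps)}L>0.
\]
Let $\overline a\equiv\eps+\E[Y\mid s=1]/n\in(\eps,1]$. Since $\Pr(s=1)=(z+N)/L$, we get
\begin{equation}\label{C1}
(z+N)(\overline a-\eps)\geq\Big(1-\frac Nn\Big)\kappa(1-\eps).
\end{equation}
In particular, $z+N\geq(1-N/n)\kappa$.

Let $\Lambda(t)\equiv\log\E\exp(t(Z-\eps))\geq0$, where $Z$ is Bernoulli with mean $\eps$. Given $\theta$, the variable $Y$ is a sum of at most $n$ independent copies of $Z-\eps$, so $\E\exp(tY)\leq\exp(n\Lambda(t))$. By Jensen's inequality, for $t\geq0$,
\[
tn(\overline a-\eps)\leq\log\E[\exp(tY)\mid s=1]\leq n\Lambda(t)-\log\Pr(s=1).
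\]
Since $\sup_{t\geq0}\{t(\overline a-\eps)-\Lambda(t)\}=\KL(\overline a\|\eps)$, it follows that
\begin{equation}\label{C2}
n\,\KL(\overline a\|\eps)\leq\log\frac L{(1-N/n)\kappa}.
\end{equation}

Along any sequence of such equilibria with $N$ bounded, (\ref{C2}) implies $\limsup\overline a\leq a(\rho)$. If $\rho=0$, then (\ref{C1}) forces $z\to\infty$, and (\ref{SPz}) gives $\pi\to\pi^*$. This proves statement 2. If $\rho>0$, it suffices to consider equilibria with $N<\pi^*$. For these, $z\leq w(N)$. So (\ref{C1}) shows that $\liminf V(n,L_n)$ is at least the solution of (\ref{rate}).

\paragraph{Upper Bound:} Let $\rho>0$ and fix $a\in(\eps,a(\rho))$. Take $p$ so large that $f=f(p)$ satisfies $f<\min\{a,h\}$ and $\KL(a\|f)<\rho$. We apply Lemma~\ref{LA} with $Q=\lceil an\rceil$.

Let $I$ be the sum of $n$ independent Bernoulli variables with mean $f$. Cram\'er's theorem states that $\frac1n\log\Pr(I\geq a'n)\to-\KL(a'\|f)$ for every $a'\in(f,1)$. This has two consequences. First, $L_nT(f,f)$ grows at least exponentially. Second, since $\KL(\cdot\|f)$ is strictly increasing on $[f,1]$, we have $I/n\to a$ in probability conditional on $I\geq Q$.

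By exchangeability, the conditional law of the first two summands then converges to that of two independent Bernoulli variables with mean $a$. Bayes rule gives
\[
\frac{T(x,y)}{T(f,f)}\to g(x)g(y),\qquad\text{where }\ g(x)\equiv x\,\frac af+(1-x)\,\frac{1-a}{1-f}.
\]
As $g(f)=1$, both $\chi_0$ and $\chi_1$ converge to $g(1)-g(0)=(a-f)/(f(1-f))$.

Let $N_n\in(0,\pi^*)$ solve $w(N)\chi_0+\lambda(N)\chi_1=1/(h-f)$, and let $z=w(N_n)$. Then $N_n$ converges to the solution in $(0,\pi^*)$ of
\begin{equation}\label{C3}
w(N)+N=\frac f{h-f}\cdot\frac{1-f}{a-f}.
\end{equation}
Thus $z$ is bounded, $\lambda(N_n)$ is bounded away from $0$, and $\overline q\to0$. Condition (\ref{cond}) holds for large $n$, and the equilibrium is admissible by Lemma~\ref{L21}. So $\limsup V(n,L_n)$ is at most the solution of (\ref{C3}). Letting $p\to\infty$ and then $a\to a(\rho)$ completes the proof. \qed

\section{Proof of Proposition 2}

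Without Refinement~\ref{R1}, we still have $W_i\geq\eps U_i$. The deviation in the proof of Lemma~\ref{L31} leads to a conviction probability of at most $U_i$, so $L(U_i-W_i)\geq1$. Hence Lemma~\ref{L31} holds with $h=1$. The lower bounds use the refinement nowhere else.

For the upper bounds we may assume $\eps>0$, as otherwise Theorem~\ref{T1} applies directly. It suffices to establish Lemma~\ref{LA} with $h$ replaced by $1$ and without the refinement. Use the same procedure with $h=1$, and let the principal also enter a plea $\hat\theta$. If $\hat\theta_i=1$, agent $i$ is treated as a complainant whatever she sends.

Let the principal plead truthfully, let every victim complain, and let non-victims behave as before. A victim's message then has no effect, so complaining is optimal for all her types. Non-victims face the problem analyzed in Lemma~\ref{LA} with $h=1$. A principal who chooses $(\theta,\hat\theta)$ gets $|\theta|-z-|\theta\vee\hat\theta|\leq-z$, with equality when $\hat\theta=\theta$. His strategy is therefore optimal. \qed

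\end{document}
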